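# Pricing Norm Universality in Vector Quantization: Sharp Rates and a Polynomial-Time Format

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-precision format is fixed before one knows the weights it will store or the loss by which they will be judged. Recent work shows that this costs at most 0.11 bit per coordinate when the error is quadratic and averaged over Gaussian weights. That argument gives no guarantee for every weight vector, and it does not extend to general norms. In this work, we determine the cost of a *single codebook that serves every vector of the Euclidean ball in every norm*. Against an oracle that knows the norm and serves only typical vectors, the price is exactly $\log_2(1+\sqrt2)\approx1.272$ bits per coordinate, at every rate. At high resolution it is exactly one bit, even against an oracle that must serve every vector. We also find the exact exponent of the smallest codebook that meets every convex set of a given Gaussian mass. Finally, we attain this exponent to any fixed accuracy with a block-wise format that has a linear-time decoder, a polynomial-time encoder and no shared randomness.

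## 1 Introduction

Vector quantization replaces a weight vector by an element of a finite codebook. Modern encoders choose this element using information about the loss [8, 16]. The decoder is often built into hardware, so its codebook must be chosen without that information.

Harbuzova, Ordentlich and Polyanskiy [12] showed that this restriction can be cheap. For Gaussian weights, one codebook is within 0.11 bit per coordinate of the optimal expected distortion for all quadratic losses. They interpret it as a net of the sphere that is nearly optimal for all Hilbert norms, and they leave efficient constructions open.

However, their guarantee is an average over the weights, and their proof takes a union bound over covariance matrices. General norms have no such finite parametrization, and replacing a norm by its John ellipsoid costs order $\log n$ bits per coordinate in dimension $n$. The same obstacle arises in description-length accounts of learning [13, 15]. A set of good parameters with prior mass $\varepsilon$ is likely to be met by $O(1/\varepsilon)$ random codewords, but a *fixed* codebook for all convex losses must be a weak $\varepsilon$-net. The known high-dimensional lower bound for such nets, $e^{\Omega(\sqrt n)}$ at constant $\varepsilon$ [19], amounts to zero bits per coordinate. This leaves the following question:

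<p align="center"><i>"How many extra bits does one codebook need to serve every vector under every norm?"</i></p>

We answer it by finding how many points are needed to meet all convex bodies of a given volume and location. Our contributions are:

- **Exact price of norm universality.** The price is $\log_2(1+\sqrt2)$ bits in general and one bit at high resolution. For Hilbert norms, the corresponding prices are $1/2$ and $0$.
- **Exact rate for convex losses.** Meeting every convex set of Gaussian mass $2^{-n\xi}$ takes $\big(2^\xi+\sqrt{4^\xi-1}\big)^{n+o(n)}$ codewords.
- **A polynomial-time format.** A block-wise format approaches this exponent and the one-bit price. At every resolution, its price is at most $3/2$ bits plus an arbitrarily small slack.

## 2 Preliminaries

**Notations.** We take $n\ge4$, write $\log$ for the binary logarithm, and set $t_n=\sqrt{n\ln n}$. The letter $C$ denotes absolute constants that may change between occurrences. We write $B$ for the Euclidean unit ball and $\gamma$ for the standard Gaussian measure, with density $g$. A convex body is a compact convex set with nonempty interior. A norm is identified with its unit ball $K$, scaled so that $K$ is the set of tolerated errors.

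**Oracle Codebooks.** A codebook $\mathcal Q$ *serves* $w$ in the norm $K$ if it meets $w+K$. Let $N(K)$ be the smallest size of a codebook that serves all of $B$. Let $N_{1/2}(K)\le N(K)$ be the smallest size of one that serves at least half of the volume of $B$. The second benchmark concerns typical vectors, as does the rate-distortion benchmark of [12].

**Universal Codebooks.** For a class $\mathcal F$ of norms, $U(\mathcal F)$ is the smallest size of a codebook that serves every $w\in B$ in every $K\in\mathcal F$. We consider classes for which the oracle needs at most $k$ codewords, with $k$ an integer. Taking $k=\lceil2^{nR}\rceil$, the *price* at rate $R>0$ is the limit of $\frac1n\log U(\mathcal F)-R$.

**Gaussian Nets.** We let $G(n,\varepsilon)$ be the smallest size of a set that meets every closed convex $K\subseteq\mathbb R^n$ with $\gamma(K)\ge\varepsilon$.

## 3 Theoretical Foundations on Universal Codebooks

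### 3.1 Meeting All Convex Bodies

We begin with two geometric statements from which the rates follow. All proofs are in the supplementary materials.

**Theorem 3.1 (Piercing Bound).** *Let $0<\alpha\le\beta$ and $0<\rho\le\beta$. There is a set of at most*
$$\Big(\frac{\alpha+\beta}{\rho}\Big)^n e^{Ct_n}\Big(1+\ln\frac\beta\rho\Big)$$
*points that meets every convex body $K$ for which, with $X$ uniform on $K$,*
$$\|\mathbb EX\|\le\alpha,\qquad \mathbb E\|X\|^2\le\beta^2,\qquad \operatorname{vol}K\ge\rho^n\operatorname{vol}B.$$

**Proposition 3.2 (Empty Cylinders).** *Let $\alpha,\sigma>0$, $\beta=\sqrt{\alpha^2+\sigma^2}$ and $0<h\le\alpha/n$. Let $\lambda$ be a rotation-invariant probability measure on the $(n-1)$-dimensional disc of radius $\sigma$. Suppose that*
$$|\mathcal Q|<\frac{\alpha}{4nh}\Big(\frac{\alpha+\beta}{\sigma}\Big)^{n-4}.$$
*Then there are a unit vector $u$ and an origin-symmetric convex body $L$ of $u^\perp$, contained in $\sigma B$, such that $\lambda(L)>1/2$ and $\mathcal Q$ misses $\alpha u+L+[-h,h]u$.*

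**Observation.** Any one body of volume $\rho^n\operatorname{vol}B$ inside $\beta B$ is likely to be met by $O((\beta/\rho)^n)$ random points. Meeting all such bodies replaces $\beta$ by $\alpha+\beta$, where $\alpha$ bounds their centroids.

**Novelty.** Convex sets have infinite VC dimension, so the $\varepsilon$-net theorem does not apply to them directly. We apply it to inner polytopes, whose vertex count, volume and distance from the origin must be controlled together. Gaussian smoothing of the optimal transport map onto $K$ gives all three with sharp exponents.

### 3.2 The Price for Norms

**Theorem 3.3 (Price of Norm Universality).** *For every $k\ge n$,*
$$\frac{k}{4n}(1+\sqrt2)^{n-4}\ \le\ U\big(\{K:N_{1/2}(K)\le k\}\big)\ \le\ k(1+\sqrt2)^ne^{Ct_n}\ln k.$$
*Hence the price is $\log(1+\sqrt2)$ at every rate.*

The upper bound also holds for the smaller class $\{K:N(K)\le k\}$. When the tolerated errors are small, the price against this second benchmark can be identified as well.

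**Theorem 3.4 (Price at High Resolution).** *For $0<\sigma\le1$ and $k\ge Cn^3(1+1/\sigma)^n$,*
$$\frac{k\sigma^3}{Cn^3}\Big(\frac2{1+\sigma}\Big)^n\le U\big(\{K\subseteq\sigma B:N(K)\le k\}\big)\le k\big(1+\sqrt{1+\sigma^2}\big)^ne^{Ct_n}\ln k.$$
*Both resulting bounds on the price tend to one bit as $\sigma\to0$.*

**Proposition 3.5 (Hilbert Norms).** *Let $k\ge n^2$. Let $\mathcal F$ consist of the ellipsoids with $N(K)\le k$, or of those with $N_{1/2}(K)\le k$. Then*
$$\frac{k\,2^{n/2}}{Cn}\le U(\mathcal F)\le Cn^3k\,2^{n/2}\ln k.$$
*If also $K\subseteq\sigma B$ with $\sigma\le1$, the upper bound holds with $(1+\sigma^2)^{n/2}$ in place of $2^{n/2}$.*

**Remark.** Proposition 3.5 is consistent with the 0.11-bit result of [12]. Its hard vector lies along the most sensitive direction of the norm, which is atypical for Gaussian weights.

### 3.3 The Rate for Convex Losses

Sublevel sets of a convex loss need not be symmetric, and a natural measure of their size is prior mass. Define
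$$\Psi(\xi)=\log\big(2^\xi+\sqrt{4^\xi-1}\big)=\xi+\log\big(1+\sqrt{1-4^{-\xi}}\big).$$

**Theorem 3.6 (Optimal Gaussian Nets).** *For every $\xi>0$,*
$$\big|\log G(n,2^{-n\xi})-n\Psi(\xi)\big|\le C(t_n+\xi).$$

**Observations.** The excess $\Psi(\xi)-\xi$ over random coding increases from zero to one bit. If $\ln n\ll\ln(1/\varepsilon)\ll n$, the theorem gives $\ln G(n,\varepsilon)\sim\sqrt{2n\ln(1/\varepsilon)}$.

## 4 Revisiting Block Quantization for Convex Losses

### 4.1 Why Blocks?

The codebooks above are exponentially large and unstructured. Two properties let us replace them by small tables. First, the Gaussian mass of a section of a convex set is log-concave in the coordinates that have been fixed. Second, $\Psi$ is concave, so an uneven distribution of information among blocks does not increase the total cost.

### 4.2 A Block-Wise Format

**Overall Procedure.** The encoder fixes $b$ coordinates at a time. Let $V$ be the Gaussian mass of the current section of $K$, and let $\varphi(x)$ be the mass of the section left after setting the next block to $x$. The *gain* of $x$ is
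$$\Delta(x)=\log(\varphi(x)/V).$$
A block is stored either as an index into a fixed table or as $b$ dyadic numbers. The encoder estimates the gains of the table entries and of one dyadic candidate. It then accepts a candidate whose gain pays for its length. Appendix E gives the details.

**Theorem 4.1 (Polynomial-Time Format).** *For every $\delta\in(0,1)$ there is a prefix-free format, specified by a finite table depending only on $\delta$, with the following properties.*

1. *Every closed convex $K\subseteq\mathbb R^n$ with $\gamma(K)\ge2^{-n\xi}$ contains a codeword of length at most $(1+\delta)n\Psi(\xi)+\delta n+O_\delta(1)$.*
2. *Decoding is deterministic and takes time linear in $n$ and the message length.*
3. *Given $\xi$ and a separation oracle for $K$, a randomized encoder finds such a codeword with probability at least $0.99$. It uses $O_\delta(\operatorname{poly}(n,\xi))$ oracle calls and real arithmetic operations.*

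**Corollary 4.2 (Efficient Encoding in Every Norm).** *Fix $\sigma\in(0,1]$. Suppose that $N_{1/2}(K)\le k$, and that either $\sigma=1$ or $K\subseteq\sigma B$. After a rescaling that depends only on $n$ and $\sigma$, the format serves every $w\in B$ using at most*
$$(1+\delta)\Big(\log k+n+\frac n2\log(1+\sigma^2)\Big)+\delta n+O_\delta(\log n)$$
*bits. The encoding time is polynomial in $n$ and $\log k$.*

## 5 Discussion

### 5.1 Where the Bits Go

The table lists the prices in bits per coordinate. Its last column is the limit $\delta\to0$ at a fixed rate.

| Setting | Hilbert norms | All norms | All norms, polynomial time |
|---|---|---|---|
| Any resolution, benchmark $N_{1/2}$ | $1/2$ | $\log(1+\sqrt2)$ | at most $3/2$ |
| High resolution, benchmark $N$ | $0$ | $1$ | $1$ |

The half bit for Hilbert norms arises because the tolerated errors can be orthogonal to $w$, which pushes codewords out to radius $\sqrt2$. The remaining cost arises because a general norm can exclude nearby codewords one at a time while losing little volume.

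### 5.2 Limitations

Two constants remain undetermined. For the unrestricted class $\{K:N(K)\le k\}$, we show only that the supremum of the price over rates lies between $1$ and $\log(1+\sqrt2)$. At coarse resolution, our efficient guarantee exceeds the optimal price by about $0.23$ bit.

The hard norms have exponentially many facets and depend on the codebook, so the lower bounds concern worst-case guarantees. The table in Theorem 4.1 is very large for small $\delta$, and we make no claim that the format is practical.

## 6 Conclusion

One codebook can serve every vector in every norm at a constant price per coordinate. We determined this price against the typical-vector benchmark, and against the covering benchmark at high resolution. The same analysis gives the optimal exponent for convex sets under a Gaussian prior, which block-wise encoding approaches in polynomial time.

---

# Supplementary Materials

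## A Related Works

**Quantization with an oblivious decoder.** The closest work is [12], from which we take the notion of a price of universality and the use of a suitably scaled isotropic random codebook. GPTQ [8] and WaterSIC [16] are efficient sequential encoders for quadratic losses. Havasi et al. [13] encode parameters block by block relative to a prior, using shared randomness. Using an unstructured code on short blocks to obtain efficiency goes back to Forney [7].

**Weak nets and polytope approximation.** Sets that meet all convex bodies of a given volume are studied in connection with Danzer's problem [5, 25], usually in fixed dimension. The reduction to a class of finite VC dimension appears in [25], and our dyadic rule is similar in spirit to the unions of lattices in [5]. Naszódi [21] uses the $\varepsilon$-net theorem to construct inner polytopes. The tradeoff between volume and vertex count in Lemma B.1 can also be obtained from Macbeath's theorem [18], which does not locate that volume. Combining transport from a Gaussian with concavity of $\log\det$ is a known technique [20, 23]. Our lower bound develops Matoušek's idea of cutting net points out of a random cap [19], and the cuts are polar to Elekes's covering by diametral balls [6].

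## B Proof of the Piercing Bound

### B.1 Preliminaries

We use the following published results.

- **(F1) The $\varepsilon$-net theorem [1, 11].** Let $\mu$ be a probability measure and $\mathcal R$ a semialgebraic family of VC dimension at most $d$. Some set of at most $C(d/p)\ln(2/p)$ points in the support of $\mu$ meets every member of $\mathcal R$ of measure at least $p$.
- **(F2) VC dimensions.** In $\mathbb R^n$, halfspaces have VC dimension $n+1$ and ellipsoids have VC dimension $O(n^2)$. Polytopes with at most $M$ vertices have VC dimension $O(n^2M\log M)$ [14].
- **(F3) Transport [4, 20].** For a convex body $K$, there is a convex function $\Phi$ whose gradient $T$ pushes $\gamma$ to the uniform law on $K$. Its distributional Hessian is a positive semidefinite measure. The density $H$ of its absolutely continuous part satisfies $\det H(x)=g(x)\operatorname{vol}K$ almost everywhere.
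- **(F4) Grünbaum's inequality [10].** A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
- **(F5) Covering [24].** For a symmetric convex body, $N(K)\le Cn^2\operatorname{vol}(B+K)/\operatorname{vol}K$.
- **(F6) Prékopa's theorem [22].** Marginals of log-concave functions are log-concave.

Writing $v_{n-1}$ for the volume of the unit $(n-1)$-ball, Stirling's formula and enclosure in a cylinder give
$$\frac{(2\pi e/n)^{n/2}}{2\sqrt n}\le\operatorname{vol}B\le2v_{n-1}.\tag{1}$$

### B.2 Technical Lemma for Inner Polytopes

Set $r^2=\alpha/(\alpha+\beta)$ and $s^2=\beta/(\alpha+\beta)$. Then $r^2+s^2=1$ and $s^2\ge1/2$. Let $B'$ be the centered ball of squared radius $(1+1/n)\alpha\beta$.

**Lemma B.1.** *Every body $K$ in Theorem 3.1 contains a polytope $P$ with at most $s^{-n}e^{Ct_n}$ vertices such that*
$$\operatorname{vol}(P\cap B')\ge r^ne^{-Ct_n}\operatorname{vol}K.$$

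*Proof.* Let $m=\mathbb EX$, let $T$ be as in (F3), and let $Y,Z$ be independent standard Gaussian vectors. Define
$$A(y)=m+(1-\tfrac1n)\big(\mathbb E\,T(ry+sZ)-m\big).$$
This map is smooth because $T$ is bounded.

**Step 1: Location.** We have $\mathbb EA(Y)=m$. The operator $f\mapsto\mathbb Ef(r\,\cdot+sZ)$ multiplies Hermite polynomials of degree $j$ by $r^j$, so it contracts variances by at least the factor $r^2$. Therefore
$$\mathbb E\|A(Y)\|^2\le\|m\|^2+r^2\mathbb E\|X-m\|^2\le s^2\alpha^2+r^2\beta^2=\alpha\beta.$$
Markov's inequality gives $\mathbb P(A(Y)\in B')\ge1/(n+1)$. Choose an absolute constant $C_1$ such that $\mathbb P(|\|Y\|^2-n|>C_1t_n)\le1/(4n^2)$. Then
$$S=\{y:\ |\|y\|^2-n|\le C_1t_n,\ A(y)\in B'\}$$
satisfies $\gamma(S)\ge1/(2n)$.

**Step 2: Volume.** The derivative $DA$ is symmetric. Dropping the singular part of the Hessian of $\Phi$ gives
$$DA(y)\succeq(1-\tfrac1n)\,r\,\mathbb EH(ry+sZ)\succ0.$$
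Thus $A$ is strictly monotone, and hence injective. By (F3), concavity of $\ln\det$ and $(1-1/n)^n\ge1/4$,
$$\det DA(y)\ge\tfrac14r^n\operatorname{vol}K\,(2\pi)^{-n/2}e^{-(r^2\|y\|^2+s^2n)/2}
=\tfrac14r^n\operatorname{vol}K\;g(y)\,e^{s^2(\|y\|^2-n)/2}.$$
Integrating over $S$ yields $\operatorname{vol}A(S)\ge r^ne^{-Ct_n}\operatorname{vol}K$.

**Step 3: Depth.** We claim that for $y\in S$, every closed halfspace $E$ containing $A(y)$ satisfies
$$\mathbb P(X\in E)\ge s^ne^{-Ct_n}.\tag{2}$$
We may assume that $A(y)$ lies on the boundary of $E$. Write
$$E=\{x:\ell(x-m)\ge(1-\tfrac1n)a\},\qquad a=\mathbb E\,\ell\big(T(ry+sZ)-m\big),$$
where $\ell$ is linear and normalized so that $\max_{x\in K}\ell(x-m)=1$. Let $v\in K$ attain this maximum.

Suppose first that $a\le1/n$. Then $K\cap E$ contains
$$(1-\tfrac1n)\{x\in K:\ell(x-m)\ge0\}+\tfrac1nv.$$
By (F4), $\mathbb P(X\in E)\ge1/(4e)$, which implies (2).

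Suppose next that $a>1/n$. The variable $\ell(T(ry+sZ)-m)$ is at most $1$ and has mean $a$. Hence
$$\mathbb P\big(T(ry+sZ)\in E\big)\ge a/n\ge n^{-2}.$$
At the point $ry+sZ$, the natural logarithm of the density of $\mathcal N(ry,s^2I)$ relative to $\gamma$ equals
$$-n\ln s+\tfrac{r^2}2\big(\|y\|^2-\|Z\|^2\big)+rs\langle y,Z\rangle.$$
Since $y\in S$, Gaussian concentration bounds this by $-n\ln s+Ct_n$ outside an event of probability $1/(2n^2)$. Consequently
$$\mathbb P(X\in E)=\gamma(T^{-1}E)\ge s^ne^{-Ct_n}/(2n^2),$$
which proves (2).

**Step 4: The polytope.** Apply (F1) to halfspaces and the uniform law on $K$. Since $s^2\ge1/2$, we obtain at most $s^{-n}e^{Ct_n}$ points of $K$ that meet every halfspace satisfying (2). Let $P$ be their convex hull. A point outside $P$ lies in a closed halfspace that misses all these points. Thus $A(S)\subseteq P\cap B'$, and Step 2 completes the proof. ∎

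### B.3 Proof of Theorem 3.1

Under the uniform law on $B'$, each polytope of Lemma B.1 has measure at least
$$p=e^{-Ct_n}\Big(\frac{r\rho}{\sqrt{\alpha\beta}}\Big)^n.$$
By (F2), these polytopes belong to a family of VC dimension at most $s^{-n}e^{Ct_n}$. By (F1), one set of size at most
$$e^{Ct_n}\Big(\frac{\sqrt{\alpha\beta}}{rs\rho}\Big)^n\ln\frac2p$$
meets all of them. Finally, $\sqrt{\alpha\beta}/(rs)=\alpha+\beta$, and $\sqrt{\alpha\beta}/r\le\sqrt2\beta$ gives $\ln(2/p)\le Cn(1+\ln(\beta/\rho))$. ∎

## C Proof of Proposition 3.2

Choose $u$ uniformly on the unit sphere, and choose $z\in u^\perp$ with law $\lambda$. We can write $z=\|z\|v$, where $(u,v)$ is a uniform orthonormal pair independent of $\|z\|$. For $q\in\mathcal Q$, let $q_\perp$ be its projection onto $u^\perp$. Say that $q$ *removes* $z$ if
$$|\langle q,u\rangle-\alpha|\le h\qquad\text{and}\qquad|\langle z,q_\perp\rangle|\ge\|q_\perp\|^2.$$

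**One codeword removes little.** Fix $q$. We may assume $\|q\|\ge\alpha-h$, since otherwise $q$ removes nothing. Put $x_1=\langle q,u\rangle$, $x_2=\langle q,v\rangle$ and $\theta_i=x_i/\|q\|$. The pair $(\theta_1,\theta_2)$ has density
$$\frac{n-2}{2\pi}(1-\theta_1^2-\theta_2^2)^{(n-4)/2}$$
on the unit disc.

If $q$ removes $z$, then $\|q_\perp\|^2\le\sigma|x_2|\le\sigma\|q_\perp\|$. Thus $y=\|q_\perp\|^2/\sigma^2$ lies in $[0,1]$, and $x_2^2\ge\sigma^2y^2$. It follows that
$$1-\theta_1^2-\theta_2^2\le\frac{\sigma^2y(1-y)}{(1-y)x_1^2+y(x_1^2+\sigma^2)}\le\frac{\sigma^2}{\big(x_1+\sqrt{x_1^2+\sigma^2}\big)^2}.$$
The last step uses $(1-y)a^2+yb^2\ge y(1-y)(a+b)^2$. Since $x_1\ge(1-1/n)\alpha$, the final denominator is at least $(1-1/n)^2(\alpha+\beta)^2$.

The condition on $x_1$ confines $(\theta_1,\theta_2)$ to a region of area at most $4h/\|q\|$. Hence
$$\mathbb P(q\text{ removes }z)\le\frac{2nh}{\pi\alpha}\Big(1-\frac1n\Big)^{-(n-3)}\Big(\frac\sigma{\alpha+\beta}\Big)^{n-4}\le\frac{2nh}\alpha\Big(\frac\sigma{\alpha+\beta}\Big)^{n-4}.$$

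**What remains is convex.** Sum this bound over $\mathcal Q$. For some $u$, the removed points have $\lambda$-measure less than $1/2$. Fix this $u$, and let $\mathcal Q'$ consist of the codewords with $|\langle q,u\rangle-\alpha|\le h$. Each has $q_\perp\ne0$, since otherwise it would remove every point. As $\eta\downarrow0$, the symmetric convex bodies
$$L_\eta=\{z\in u^\perp\cap\sigma B:\ |\langle z,q_\perp\rangle|\le(1-\eta)\|q_\perp\|^2\ \text{ for all }q\in\mathcal Q'\}$$
increase to the set of points that are not removed. So $L=L_\eta$ has measure greater than $1/2$ for some $\eta>0$.

A codeword in $\alpha u+L+[-h,h]u$ would belong to $\mathcal Q'$ and satisfy $q_\perp\in L$. This violates its own constraint. ∎

## D Proofs of the Rates

### D.1 Auxiliary Facts

For symmetric $K$, the function $x\mapsto\operatorname{vol}(B\cap(x+K))$ is even and, by (F6), log-concave. It is therefore largest at $0$, so
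$$N_{1/2}(K)\le k\quad\Longrightarrow\quad\operatorname{vol}(K\cap B)\ge\frac{\operatorname{vol}B}{2k}.\tag{3}$$
If $K'\subseteq\sigma B$ is symmetric and $w\in B$, at least half of $K'$ satisfies $\langle x,w\rangle\le0$. Hence
$$\operatorname{vol}\big((w+K')\cap\sqrt{1+\sigma^2}\,B\big)\ge\tfrac12\operatorname{vol}K'.\tag{4}$$
Finally, $\Psi(0)=0$ and $\Psi'(\xi)=(1-4^{-\xi})^{-1/2}$. Thus $\Psi$ is increasing, concave and subadditive. Its definition also gives
$$\xi\le\Psi(\xi)\le\xi+\min\{1,2\sqrt\xi\}.\tag{5}$$

### D.2 Proof of Theorem 3.3

The body $w+(K\cap B)$ has centroid $w$ and second moment at most $2$. By (3), the upper bound follows from Theorem 3.1 with $\alpha=1$, $\beta=\sqrt2$ and $\rho=(2k)^{-1/n}$.

For the lower bound, suppose that $|\mathcal Q|<\frac k{4n}(1+\sqrt2)^{n-4}$. Apply Proposition 3.2 with $\alpha=\sigma=1$ and $h=1/k$. Take $\lambda$ to be the projection of the uniform law on $B$ onto a hyperplane, and put $K=L+[-h,h]u$.

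Then $k$ translates of $K$ cover $L+[-1,1]u$, which contains more than half of $B$. So $N_{1/2}(K)\le k$, yet $\mathcal Q$ does not serve $u$. ∎

### D.3 Proof of Theorem 3.4

If $N(K)\le k$, then $\operatorname{vol}K\ge\operatorname{vol}B/k$. The upper bound is Theorem 3.1 with $\alpha=1$, $\beta=\sqrt{1+\sigma^2}$ and $\rho=k^{-1/n}$.

For the lower bound, set
$$h=\frac{C_2n^2(1+\sigma)^n}{k\sigma^{n-1}},$$
where $C_2$ is a large absolute constant. The assumption on $k$ gives $h\le\sigma/n$. Suppose that $|\mathcal Q|<(2/\sigma)^{n-4}/(4nh)$. Proposition 3.2 applies with $\alpha=1$, disc radius $(1-1/n)\sigma$ and uniform $\lambda$. It gives a norm $K=L+[-h,h]u\subseteq\sigma B$ in which $u$ is not served.

By (1), $\operatorname{vol}K\ge h\sigma^{n-1}\operatorname{vol}B/(2e)$. Thus (F5) gives $N(K)\le k$ when $C_2$ is large enough. Substituting $h$ into the threshold for $|\mathcal Q|$ proves the bound. ∎

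### D.4 Proof of Proposition 3.5

By (3) and (4), each ellipsoid $w+K$ has measure at least $2^{-n/2}/(4k)$ under the uniform law on $\sqrt2B$. The upper bound follows from (F1) and (F2). When $K\subseteq\sigma B$, use the ball $\sqrt{1+\sigma^2}B$ instead.

For the lower bound, let $h=\sqrt{n+1}/k\le1/n$ and
$$K_u=\Big\{z+xu:\ z\perp u,\ \frac{\|z\|^2}{1+1/n}+\frac{x^2}{h^2}\le1\Big\}.$$
This ellipsoid contains $(B\cap u^\perp)+[-1/k,1/k]u$, so $N(K_u)\le k$.

Fix $q\ne0$ and draw $u$ uniformly. The variable $\theta=\langle q,u\rangle/\|q\|$ has density at most $\sqrt n(1-\theta^2)^{(n-3)/2}$. If $q\in u+K_u$, then $\theta$ lies in a fixed interval of length at most $3h$, and
$$1-\theta^2\le\frac{1+1/n}{(1-1/n)^2+1+1/n}\le\frac12\Big(1+\frac Cn\Big).$$
So $q$ serves $u$ in $K_u$ with probability at most $Cn2^{-n/2}/k$. The codeword $0$ never does. A union bound completes the proof. ∎

### D.5 Proof of Theorem 3.6

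Write $\varepsilon=2^{-n\xi}$.

**Upper bound.** The measure $\gamma$ is a mixture of the uniform laws on the balls $\varrho B$, with $\varrho^2\sim\chi^2_{n+2}$. Outside an event of probability $\varepsilon/2$,
$$\varepsilon/4\le\varrho\le\sqrt{4(n+2)/\varepsilon}.$$
If $\gamma(K)\ge\varepsilon$, then $K$ fills at least an $\varepsilon/2$ fraction of some ball in this range. Round its radius up to a power of $1+1/n$. The fraction remains at least $\rho^n:=\varepsilon/8$, and there are at most $Cn\ln(n/\varepsilon)$ possible radii.

Rescale this ball to $B$, and let $X$ be uniform on its intersection with the rescaled $K$. Balls minimize variance at a given volume, so
$$\|\mathbb EX\|^2\le\alpha^2:=1-\frac n{n+2}\rho^2,\qquad\alpha\le\sqrt{1-\rho^2}+\sqrt{2/n}.$$
Apply Theorem 3.1 with $\beta=1$, and take the union of the resulting sets over all radii. Since $(1+\sqrt{1-\rho^2})/\rho=2^{\Psi(\xi+3/n)}$, subadditivity and (5) give
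$$\log G(n,\varepsilon)\le n\Psi(\xi+3/n)+C(t_n+\xi)\le n\Psi(\xi)+C(t_n+\xi).$$

**Lower bound.** Put $\xi'=\xi-\frac1n\log(18n^2)$. If $\xi'<1/n$, then $n\Psi(\xi)\le Ct_n$ and the bound is trivial. Otherwise set
$$\rho=2^{-\xi'},\qquad\sigma=\sqrt n\rho,\qquad\alpha=\sqrt{n(1-\rho^2)}\ge1,\qquad h=\alpha/n.$$
Apply Proposition 3.2 with uniform $\lambda$. Any codebook with fewer than $\frac142^{(n-4)\Psi(\xi')}$ points misses a cylinder $K$ contained in $\sqrt{n+3}\,B$. By (1),
$$\gamma(K)\ge(2\pi)^{-n/2}e^{-(n+3)/2}\,h\sigma^{n-1}v_{n-1}\ge\frac{\rho^n}{18n^2}=\varepsilon.$$
Hence $\log G(n,\varepsilon)\ge(n-4)\Psi(\xi')-2$. By subadditivity and (5), this is at least $n\Psi(\xi)-C(t_n+\xi)$. ∎

## E Detailed Description and Analysis of the Format

### E.1 Auxiliary Facts

- **(F7) [2].** A log-concave density $f$ on $\mathbb R$ with distribution function $F$ has $f\circ F^{-1}$ concave. In particular, $f\ge\min(F,1-F)\sup f$.
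- **(F8) [3].** A log-concave density on $\mathbb R^d$ satisfies $\int f\ln(\sup f/f)\le d$. By Markov's inequality, $\{f\ge e^{-10d}\sup f\}$ has probability at least $9/10$.
- **(F9) [9, 17].** Given a separation oracle for a closed convex $S\subseteq\mathbb R^d$ and a threshold $\eta$, a randomized algorithm does one of the following. It either certifies $\gamma(S)<\eta$, or estimates $\gamma(S)$ within a factor $1.1$ and samples from $\gamma$ conditioned on $S$ within total variation $0.01$. Its time is polynomial in $d$, $\log(1/\eta)$ and the logarithm of the inverse failure probability.

To obtain (F9), truncate $S$ to a large ball. The ellipsoid method either certifies small volume or finds an inner ball, after which log-concave sampling and integration apply.

We keep the notation $V,\varphi,\Delta$ of Section 4.2. When no coordinates remain after the block, $\varphi$ is the indicator of the current section. The function $\varphi$ is log-concave by (F6), and upper semicontinuous because $K$ is closed. Under the Gaussian law conditioned on the current section, the next $d$ coordinates have density $f=g\varphi/V=2^\Delta g$. This density is strongly log-concave, so its mode $x_*$ satisfies
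$$f(x)\le f(x_*)e^{-\|x-x_*\|^2/2},\qquad f(x_*)\ge(2\pi)^{-d/2}.\tag{6}$$

Below, $C_\delta$ depends only on $\delta$ and not on the block length $b$. Define the increasing, concave budget
$$\Theta(j)=(1+\delta)\,b\,\Psi(j/b)+\delta b,\qquad j\ge0.$$

### E.2 The Two Kinds of Codewords

One flag bit per block distinguishes the two kinds. It is included in the lengths below.

**Table entries.** For each integer $j\ge0$, take a smallest Gaussian net in $\mathbb R^b$ for the mass
$$\varepsilon_j=2^{-j-1}/(j+1)^2.$$
An entry of *level* $j$ is stored as a self-delimiting code for $j$ followed by an index into this net. We have $\log(1/\varepsilon_j)\le(1+\delta/4)j+C_\delta$. For $b\ge C/\delta$, Theorem 3.6 and concavity of $\Psi$ bound the length by
$$(1+\tfrac\delta4)b\Psi(j/b)+\tfrac\delta2j+b\Psi(C_\delta/b)+Ct_b+C_\delta.$$
The last three terms are $o(b)$, and $j\le b\Psi(j/b)$. Fix $b=b(\delta)$ so large that this length is at most $\Theta(j)$ for every $j$, and that $\Psi(4/b)\le\delta$. The table keeps the levels $j\le J+2$, where $J=J(\delta)$ is chosen in Lemma E.1.

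**The dyadic candidate.** Fix the coordinates of the block one at a time. Let $f_1$ be the conditional density of the next coordinate, and put $M=\sup f_1\ge(2\pi)^{-1/2}$. From samples, find an interval of probability at least $1/4$ that lies between the $1/8$ and $7/8$ quantiles. Its length is at least $1/(4M)$.

Choose in it a multiple $x$ of $2^{-p}$, with $p\ge0$ minimal. Then $2^p\le8M$, and (F7) gives $f_1(x)\ge M/8$. The gain of this coordinate is therefore
$$\log\frac{f_1(x)}{g(x)}\ge p+\frac{x^2}2-6.$$
Standard self-delimiting codes store $x$ in $p+C\log(2+p)+C\log(2+|x|)$ bits. Gains add over coordinates, so the completed block $\bar x$ satisfies
$$\operatorname{len}(\bar x)\le(1+\delta/2)\Delta(\bar x)+C_\delta b.\tag{7}$$

**Lemma E.1.** *For a suitable $J=J(\delta)$, either $\bar x$ or some table entry satisfies*
$$\Delta(x)\ge-2\qquad\text{and}\qquad\operatorname{len}(x)\le\Theta(\Delta(x)+2).$$

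*Proof.* Let $D=2C_\delta b/\delta$, with $C_\delta$ from (7). If $\Delta(\bar x)\ge D$, then $\operatorname{len}(\bar x)\le(1+\delta)\Delta(\bar x)$, and $\bar x$ qualifies by (5). Assume from now on that $\Delta(\bar x)<D$.

By (F8), the convex set $W=\{f\ge e^{-10b}f(x_*)\}$ has probability at least $9/10$ under $f$. Its projection onto the first axis therefore contains every point between the $1/8$ and $7/8$ quantiles. So fixing $\bar x_1$ lowers the maximum of $f$ by at most a factor $e^{10b}$. Repeating the argument in successive slices gives
$$f(\bar x)\ge e^{-10b^2}f(x_*).$$

We also have $f(\bar x)<2^Dg(\bar x)$. Together with (6), these inequalities bound $f(x_*)$, $\|\bar x\|$ and $\|\bar x-x_*\|$ in terms of $b$ and $D$ alone. By (6), $W$ lies within distance $\sqrt{20b}$ of $x_*$. Hence $\Delta=\log(f/g)\le J$ on $W$, for some integer $J$ depending only on $b$ and $D$.

The set $\{\Delta<-2\}$ has probability at most $1/4$ under $f$. So $\{-2\le\Delta\le J\}$ has probability at least $13/20$. This exceeds $\sum_{j\ge0}1/(4(j+1)^2)$. Thus, for some $0\le j\le J+2$,
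$$\int_{\{j-2\le\Delta<j-1\}}f\ \ge\ \frac1{4(j+1)^2}.$$
On this set $g\ge2^{1-j}f$. The closed convex set $\{\Delta\ge j-2\}$ therefore has Gaussian mass at least $\varepsilon_j$. It contains a table entry of level $j$, and that entry qualifies. ∎

### E.3 Proof of Theorem 4.1

Assume first that $b$ divides $n$. For each block, the encoder constructs $\bar x$. For $\bar x$ and every table entry, it uses (F9) either to compute $\widehat\Delta$ with $|\widehat\Delta-\Delta|\le1$, or to discard the candidate after certifying $\Delta<-2$. It accepts any candidate with
$$\widehat\Delta\ge-3\qquad\text{and}\qquad\operatorname{len}\le\Theta(\widehat\Delta+3).$$
Lemma E.1 guarantees that one exists. Every accepted block satisfies $\Delta\ge-4$ and $\operatorname{len}\le\Theta(\Delta+4)$.

The last block has finite gain, so the final point belongs to $K$. The gains $\Delta_i$ telescope to $\log(1/\gamma(K))\le n\xi$. By concavity and subadditivity, the total length is at most
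$$\sum_{i=1}^{n/b}\Theta(\Delta_i+4)\le(1+\delta)n\Psi(\xi+4/b)+\delta n\le(1+\delta)n\Psi(\xi)+3\delta n.$$
Replacing $\delta$ by $\delta/3$ gives the stated bound. For general $n$, append fewer than $b$ unconstrained coordinates. This adds $O_\delta(1)$ bits, by the second formula for $\Psi$.

An accepted block reduces the mass of the section by at most a factor $2^4$. A dyadic coordinate reduces it by at most $2^6$. The threshold $\eta=2^{-n\xi-11n}$ therefore suffices in every use of (F9). There are $O_\delta(n)$ mass estimates and quantile computations, and each quantile computation needs $O_\delta(\log n)$ samples. A union bound makes all of them correct with probability at least $0.99$, in polynomial time. The decoder only performs table look-ups and reads binary numbers. ∎

### E.4 Proof of Corollary 4.2

Let
$$K'=\sqrt{n/(1+\sigma^2)}\,\big(w+(K\cap B)\big).$$
By (4), at least half of $K'$ lies in $\sqrt nB$, where $g\ge(2\pi e)^{-n/2}$. Equations (1) and (3) give
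$$\gamma(K')\ge\frac{(1+\sigma^2)^{-n/2}}{8k\sqrt n}.$$
Apply Theorem 4.1 to $K'$, use $\Psi(\xi)\le\xi+1$, and undo the scaling. ∎
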